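# Optimal Rates for Private Nonconvex and Fair Learning From Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that train a model together without trusting the server can protect their records with *inter-silo record-level differential privacy* (ISRL-DP). We determine what this protection costs for smooth nonconvex objectives. With $N\ge2$ silos, $n$ records per silo and $d$ parameters, the minimax empirical gradient norm under $(\varepsilon,\delta)$-ISRL-DP is
$$\Theta\left(\left(\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n\sqrt N}\right)^{2/3}\right)$$
for polynomially small $\delta$, once $d$ and $\varepsilon n$ are at least of order $\ln(1/\delta)$. The bounds match up to a constant factor, and the rate extends to nonconvex-strongly concave min-max problems. The lower bound covers every protocol: the silos see their losses in full and may use unlimited computation and interaction. The same tools quantify the tradeoff between ISRL-DP, fairness and accuracy. When learning from $M$ classifiers, nontrivial accuracy can force a demographic parity violation of order $\sqrt M/(\varepsilon n\sqrt N)$, even though an accurate and exactly fair classifier exists.

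## 1 Introduction

Hospitals and banks often need each other's data to train a model that is accurate and treats demographic groups equitably. Federated learning lets these *silos* keep their records and exchange messages, but the messages can themselves reveal records. ISRL-DP (Lowy and Razaviyayn, 2023) therefore asks that everything a silo sends be differentially private.

The resulting training problems are usually nonconvex, so the standard goal is a point with a small gradient. Fairness regularizers add an inner, strongly concave maximization. Gupta et al. (2024) gave an ISRL-DP algorithm, SteFFLe, for such min-max problems. It reaches gradient norm $O(\gamma^{1/2})$, where
$$\gamma:=\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n\sqrt N}.$$
They gave no lower bound, and they asked for the fundamental tradeoffs between ISRL-DP, fairness and accuracy.

**Prior work.** For convex losses, the optimal ISRL-DP excess risk is linear in $\gamma$ (Lowy and Razaviyayn, 2023). For nonconvex minimization, variance reduction gives the exponent $2/3$, both with a trusted curator (Arora et al., 2023; Tran and Cutkosky, 2022) and under ISRL-DP (Lowy et al., 2023). Xu et al. (2026) obtain this exponent for min-max problems with a trusted curator. The stationarity lower bound of Arora et al. (2023) has exponent $1$ and comes from a convex instance. Oracle lower bounds (Arjevani et al., 2023) do not close the gap, because a private algorithm may inspect entire loss functions. Indeed, a trusted curator can sometimes beat the exponent $2/3$ (Lowy et al., 2024).

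On the fairness side, Cummings et al. (2019) show that exact fairness, pure privacy and nontrivial accuracy are incompatible. They also show that a trusted curator can learn approximately fairly with a sample size logarithmic in the number of classifiers. Xue and Yu (2026) give federated private classifiers with fairness and excess risk guarantees.

**Contributions.** We address the following question:

> What is the best accuracy that any $(\varepsilon,\delta)$-ISRL-DP protocol can achieve for nonconvex and fair learning?

1. **A tight lower bound.** Every protocol has worst-case gradient norm $\Omega(\gamma^{2/3})$, already with two silos and logarithmic dimension (Theorem 3.3). This is our main result.
2. **A matching min-max algorithm.** We improve the rate of SteFFLe from $\gamma^{1/2}$ to $\gamma^{2/3}$ (Theorems 3.1 and 3.2).
3. **The price of fairness.** For $M$ classifiers, privacy contributes $\tilde\Theta(\sqrt M/(\varepsilon n\sqrt N))$ to the worst-case fairness violation (Section 4).

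The lower bounds concern heterogeneous silos and privacy of whole records. They do not settle the case of a single trusted curator.

## 2 Problem Setting and Preliminaries

Silo $j\in[N]$ holds $Z_j=(z_{j,1},\dots,z_{j,n})\in\mathcal Z^n$. For $\theta\in\mathbb R^{d_\theta}$ and $w\in\mathcal W\subset\mathbb R^{d_w}$, let $d=d_\theta+d_w$ and
$$F(\theta,w)=\frac1{Nn}\sum_{j,i}f(\theta,w;z_{j,i}),\qquad \Phi(\theta)=\max_{w\in\mathcal W}F(\theta,w).$$
The goal is to output $\hat\theta$ with small $\|\nabla\Phi(\hat\theta)\|$.

**Assumption 2.1.**

1. For every $z$, $\nabla f(\cdot;z)$ has norm at most $L$ and is $\beta$-Lipschitz.
2. $\mathcal W$ is convex and compact, and $F(\theta,\cdot)$ is $\mu$-strongly concave. We write $\kappa=\beta/\mu\ge1$.
3. The initial point satisfies $2\Phi(\theta_0)-F(\theta_0,w_0)-\inf\Phi\le\Delta$.

Minimization is the case in which $\mathcal W$ is a point, $d=d_\theta$ and $\kappa=1$. The fair objective of Gupta et al. (2024) fits Assumption 2.1 under their assumptions.

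In a *protocol*, the server and the silos use private coins and exchange finite bit strings. They may interact in any order and for any number of rounds, provided they stop almost surely. The transcript $\Pi$ consists of all messages and the output. Multiplying the conditional probabilities of the messages gives
$$\mathbb P(\Pi=\pi\mid Z)=\prod_{j=1}^N q_j(\pi,Z_j),\qquad q_j\in[0,1].\tag{1}$$

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 2.2 (ISRL-DP).** A protocol is $(\varepsilon,\delta)$-ISRL-DP if the following holds for every silo and every strategy of the other parties. When one record of that silo is replaced, the two distributions of the other parties' joint view are $(\varepsilon,\delta)$-close.

Our lower bounds use only one consequence: datasets that differ in one record give $(\varepsilon,\delta)$-close transcripts.

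## 3 The Optimal Rate for Private Federated ERM

### 3.1 ISRL-DP min-max optimization via dyadic descent-ascent

Algorithm 1 takes steps of bounded length and estimates gradients from differences at dyadic time scales. Tree-structured private gradient estimates go back to Asi et al. (2021) and Arora et al. (2023).

**Algorithm 1.** The input is $u_0=(\theta_0,w_0)$ and integers $E\ge1$, $H\ge0$. Set
$$\eta=\frac{L}{2^{H+1}\beta},\qquad \sigma_i^2=2^{(i-H)/2}\,\frac{64EL^2\ln(1/\delta)}{\varepsilon^2n^2}.$$
For $t=0,\dots,E2^H-1$, with $u_t=(\theta_t,w_t)$:

1. Let $i\le H$ be the largest integer such that $2^i$ divides $t$.
2. For each record $z$, its silo computes $\nabla f(u_t;z)$ if $i=H$, and $\nabla f(u_t;z)-\nabla f(u_{t-2^i};z)$ otherwise.
3. Each silo clips these vectors to norm $2^{i-H}L$, averages them, adds $\mathcal N(0,\sigma_i^2I_d)$ and sends the result.
4. The server averages the messages. If $i<H$, it also adds $\hat g_{t-2^i}$. Call the result $\hat g_t=(\hat g_t^\theta,\hat g_t^w)$.
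5. With $0/0=0$, the server sets
$$\theta_{t+1}=\theta_t-\frac{\eta}{3\kappa}\frac{\hat g_t^\theta}{\|\hat g_t^\theta\|},\qquad w_{t+1}\in\operatorname*{argmax}_{w\in\mathcal W,\ \|w-w_t\|\le\eta}\langle\hat g_t^w,w\rangle .$$

Return $\hat\theta=\theta_t$ for a uniformly random round $t$.

Rounding the messages to bit strings preserves privacy and adds an arbitrarily small error.

**Theorem 3.1.** If $\varepsilon\le2\ln(1/\delta)$, then Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP.

See Appendix A for the proof. The next theorem is proved in Appendix B.

**Theorem 3.2.** Under Assumption 2.1, there are $E$ and $H$ such that
$$\mathbb E\|\nabla\Phi(\hat\theta)\|=O\left(\kappa(\beta\Delta L)^{1/3}\gamma^{2/3}+\kappa L\gamma\right).$$

### 3.2 A matching lower bound

**Theorem 3.3.** There are absolute constants $c,C>0$ with the following property. Suppose
$$N\ge2,\quad \varepsilon\le1,\quad \delta\le(Nn)^{-6},\quad \ln(1/\delta)\le\min\{\varepsilon n,\ d/C\},\quad \gamma\le1.$$
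Then there is a loss $f$ on $\mathbb R^d$ such that every $f(\cdot;z)$ is $1$-Lipschitz and $1$-smooth, with $f(0;z)-\inf f(\cdot;z)\le1$, and every $(\varepsilon,\delta)$-ISRL-DP protocol satisfies
$$\mathbb P\left(\|\nabla F(\hat\theta)\|\ge c\,\gamma^{2/3}\right)\ge\tfrac13$$
on some dataset.

In this regime the minimax rate is therefore $\Theta(\gamma^{2/3})$ for minimization. The same holds for min-max problems with $d_w=O(d_\theta)$ and constant $L,\beta,\kappa,\Delta$.

The theorem also separates one silo from two. Gradient flow shows that a point with gradient norm at most $\alpha$ exists within distance $1/\alpha$ of the origin. A trusted curator can run the exponential mechanism on a net of that ball and obtain gradient norm $\tilde O(d/(\varepsilon nN))$. For constant $\varepsilon$ and polylogarithmic $d$, splitting the data between two silos thus worsens the rate from about $n^{-1}$ to about $n^{-2/3}$.

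The proof is in Appendices C and D and has three steps.

1. *A hidden line.* The objective encodes a line of $T\approx\gamma^{-2/3}$ cells joined by high-dimensional pointers. Every approximate stationary point reveals the last cell. Two teams of silos hold the pointers, under Gaussian masks that cancel in the average.
2. *Decoys.* We add $e^{\Omega(d)}$ decoy lines, each with one broken link. A private protocol cannot notice them, so it still finds the end of the true line.
3. *Paying for each link.* Among the decoys, finding that end requires revealing $\Omega(d)$ nats about every mask on the true line. A fingerprinting argument shows that privacy does not allow $\Omega(dT)$ nats in total.

Approximate privacy does not usefully bound the total information in the transcript. A record here has exponentially many entries, and it may be published with probability $\delta$. For this reason step 2 works in total variation, and step 3 measures information only about the $O(dT)$ mask coordinates on the true line.

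Several ingredients have earlier origins:

- The link between two-party privacy and information cost is due to McGregor et al. (2010).
- Lemma C.1 and the staircase distribution in step 2 come from Bar-Yossef et al. (2004).
- Lemma C.3 is a Fisher information form of fingerprinting (Bun et al., 2014; Cai et al., 2024). Repeating records to gain the factor $\ln(1/\delta)$ follows Steinke and Ullman (2016).
- Embedding a line in a potential follows work on local search (Hubáček and Yogev, 2017; Babichenko and Rubinstein, 2020).

## 4 The Tradeoff Between Privacy, Fairness and Accuracy

Now let silo $j$ hold $n$ independent records $(x,y,s)\sim P_j$, with binary label $y$ and binary sensitive attribute $s$. The protocol outputs a mixture $h$ of classifiers from a class $\mathcal H$. We evaluate it on the pooled distribution $\frac1N\sum_jP_j$. Its demographic parity violation is
$$|\mathbb P(h(x)=1\mid s=0)-\mathbb P(h(x)=1\mid s=1)|.$$

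Let $\mathcal H$ consist of the two constant classifiers and the $M$ coordinate functions on $\{0,1\}^M$. Call an instance *benign* if the two groups are equally likely and some mixture has accuracy $3/4$ and zero violation.

**Theorem 4.1.** Let $N\ge2$, $\varepsilon\le1$, $100\le M\le\varepsilon^2n^2N$ and $e^{-M/2}\le\delta\le(Nn)^{-2}$. Suppose an $(\varepsilon,\delta)$-ISRL-DP protocol has expected accuracy at least $0.6$ on every benign instance. Then on some benign instance its expected violation is $\Omega(\sqrt M/(\varepsilon n\sqrt N))$.

See Appendix E for the proof. For balanced groups, this privacy term is tight up to logarithms for any class of size $O(M)$. Each silo releases its error and signed disparity statistics for every classifier through the Gaussian mechanism. With probability $0.99$, all pooled estimates are accurate to
$$\alpha=O\left(\sqrt{\ln M}\left(\frac1{\sqrt{Nn}}+\frac{\sqrt{M\ln(1/\delta)}}{\varepsilon n\sqrt N}\right)\right).$$
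The server then minimizes estimated error among mixtures with estimated violation at most $\alpha$. The result has violation at most $2\alpha$, and its error is within $2\alpha$ of the best fair mixture.

## 5 Conclusion and Discussion

We found the optimal stationarity rate under $(\varepsilon,\delta)$-ISRL-DP, including its dependence on $\delta$. Variance-reduced Gaussian gradient methods attain it, and no amount of computation or interaction improves on them by more than a constant factor. We also showed that, without a trusted server, the cost of fair learning can be polynomial in the size of the class.

Several questions remain open. Our proofs use cancellation between silos, so they do not cover $N=1$ or identically distributed silos. They also do not cover the weaker requirement that only sensitive attributes be private. We have not shown that the dependence on $\kappa$ is optimal.

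## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
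- T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
- R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- D. Gupta, A. S. Poornash, A. Lowy, M. Razaviyayn. A stochastic optimization framework for private and fair learning from decentralized data. arXiv:2411.07889, 2024.
- P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.
- T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.
- A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. *ICLR*, 2023.
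- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. *ICML*, 2024.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
- T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
- G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.

## A Algorithm 1: Privacy

We use three facts about zero-concentrated DP (Bun and Steinke, 2016). A Gaussian mechanism with sensitivity $D$ and variance $\sigma^2$ is $D^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

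*Proof of Theorem 3.1.* At most $E2^{H-i}$ rounds have index $i$, and each has sensitivity $2^{i-H+1}L/n$. Each silo is therefore $\rho$-zCDP with
$$\rho\le\frac{\varepsilon^2}{32\ln(1/\delta)}\sum_{i\le H}2^{(i-H)/2}\le\frac{\varepsilon^2}{9\ln(1/\delta)}.$$
Hence $\rho+2\sqrt{\rho\ln(1/\delta)}\le2\varepsilon/9+2\varepsilon/3\le\varepsilon$. ∎

## B Algorithm 1: Utility

Let $w^*(\theta)$ maximize $F(\theta,\cdot)$ over $\mathcal W$. Under Assumption 2.1, $\Phi$ is $2\kappa\beta$-smooth and $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$ (Lin et al., 2020).

*Proof of Theorem 3.2.* Each step has length at most $2\eta$, so clipping never changes a vector. The differences telescope, and $e_t=\hat g_t-\nabla F(u_t)$ is a sum of independent averaged noises, at most one for each index $i$. Thus
$$\mathbb E\|e_t\|\le\Big(\frac dN\sum_i\sigma_i^2\Big)^{1/2}\le15L\gamma\sqrt E.$$

Put $V=2\Phi-F\ge\inf\Phi$ and $r=\|w_t-w^*(\theta_t)\|$. All gradients below are evaluated at $u_t$. We have $\|\nabla\Phi-\nabla_\theta F\|\le\beta r$ and $\nabla_\theta V=\nabla_\theta F+2(\nabla\Phi-\nabla_\theta F)$. Therefore
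$$\langle\nabla_\theta V,\theta_{t+1}-\theta_t\rangle\le\frac\eta{3\kappa}\big(-\|\hat g_t^\theta\|+\|e_t\|+2\beta r\big)\le\frac\eta{3\kappa}\big(-\|\nabla\Phi\|+2\|e_t\|\big)+\mu\eta r.$$

Strong concavity and optimality of $w^*$ give $\langle\nabla_wF,w^*(\theta_t)-w_t\rangle\ge\mu r^2$. Compare $w_{t+1}$ with the feasible move of length $\min\{\eta,r\}$ toward $w^*(\theta_t)$. This yields
$$\langle\nabla_wV,w_{t+1}-w_t\rangle\le-\mu\min\{r^2,\eta r\}+2\eta\|e_t\|\le-\mu\eta r+\mu\eta^2+2\eta\|e_t\|.$$

The second-order term for $V$ is at most $2\kappa\beta\|\theta_{t+1}-\theta_t\|^2+\frac\beta2\|u_{t+1}-u_t\|^2\le\beta\eta^2$. Adding the three bounds,
$$V(u_{t+1})\le V(u_t)-\frac\eta{3\kappa}\|\nabla\Phi(\theta_t)\|+3\eta\|e_t\|+2\beta\eta^2.$$
Summing over $t$ gives
$$\mathbb E\|\nabla\Phi(\hat\theta)\|\le3\kappa\Big(\frac{2\beta\Delta}{EL}+45L\gamma\sqrt E+2^{-H}L\Big).$$
Take $E=\max\{1,\lceil(\beta\Delta/(L^2\gamma))^{2/3}\rceil\}$ and $H$ with $2^{-H}\le\gamma\sqrt E$. ∎

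## C Three Lemmas on Transcripts

Split the silos into two teams that generate their data independently, given parameters $x$ and $y$ respectively. By (1), the transcript law has the form
$$\mathsf P_{x,y}(\pi)=a(\pi,x)\,b(\pi,y),\qquad a,b\in[0,1].\tag{2}$$

**Lemma C.1** (Bar-Yossef et al., 2004). Under (2),
$$\mathrm{TV}(\mathsf P_{x,y},\mathsf P_{x,y'})\le2\sqrt{\mathrm{TV}(\mathsf P_{x,y},\mathsf P_{x',y'})}.$$

*Proof.* Let $B(P,Q)=\sum_\pi\sqrt{P(\pi)Q(\pi)}$. Applying AM–GM to $\sqrt{a(\pi,x)a(\pi,x')}$ gives
$$B(\mathsf P_{x,y},\mathsf P_{x',y'})\le\tfrac12B(\mathsf P_{x,y},\mathsf P_{x,y'})+\tfrac12.$$
Now use $1-B\le\mathrm{TV}\le\sqrt{2(1-B)}$. ∎

The next lemma says that the teams cannot exploit a masked signal without revealing information about the mask.

**Lemma C.2.** Assume (2) and let $r\sim\nu=\mathcal N(0,\zeta^2I)$. Let $\Pi\sim\mathsf P$ be the transcript for the parameters $X=v+r$ and $Y=v-r$. Let $\mathsf P'$ be the transcript law for independent parameters drawn from $\nu$. Then
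$$\mathrm{KL}(\mathsf P\|\mathsf P')\le I(r;\Pi)+\|v\|^2/\zeta^2.$$

*Proof.* We may assume $I(r;\Pi)<\infty$. Let $K_X(\pi),K_Y(\pi),K_r(\pi)$ be the KL divergences from $\nu$ of the laws of $X,Y,r$ given $\Pi=\pi$. The Gibbs variational inequality gives
$$\ln\int a(\pi,\cdot)\,d\nu\ge\mathbb E[\ln a(\pi,X)\mid\pi]-K_X(\pi),$$
and likewise for $b$. By Bayes' rule, $\mathbb E[\ln(a(\pi,X)b(\pi,Y))\mid\pi]=\ln\mathsf P(\pi)+K_r(\pi)$. Since $\mathsf P'(\pi)=\int a\,d\nu\int b\,d\nu$, we get
$$\ln\frac{\mathsf P(\pi)}{\mathsf P'(\pi)}\le K_X(\pi)+K_Y(\pi)-K_r(\pi).$$
Finally, $\mathbb EK_r=I(r;\Pi)$ and $\mathbb EK_X=\mathbb EK_Y=I(r;\Pi)+\|v\|^2/(2\zeta^2)$. ∎

Privacy limits this information.

**Lemma C.3.** Let $r\sim\mathcal N(0,\zeta^2I_D)$ be split into blocks $r_t$. Suppose silo $j$ builds its data from private randomness and from $m$ vectors $u_{j,i}=v\pm r+\xi_{j,i}$. Here the sign depends only on $j$, and the $\xi_{j,i}$ are independent standard Gaussians. Suppose that changing one $u_{j,i}$ always gives $(\varepsilon',\delta')$-close transcripts, where $\delta'\ge e^{-D/2}$. Then
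$$\sum_tI(r_t;\Pi\mid r_{-t})\le Nm^2\zeta^2\big(16\min\{\varepsilon',\varepsilon'^2\}+22D\delta'\big).$$

*Proof.* The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathrm{Ent}_\nu(p)\le\frac{\zeta^2}2\int\|\nabla p\|^2/p\,d\nu$ for $\nu=\mathcal N(0,\zeta^2I)$. Apply it in each block to $p(\pi\mid r)=\mathbb P(\Pi=\pi\mid r)$ and sum over $\pi$:
$$\sum_tI(r_t;\Pi\mid r_{-t})\le\frac{\zeta^2}2\,\mathbb E\|\nabla_r\ln p(\Pi\mid r)\|^2.$$

Fix $r$. The score equals $\sum_j\pm\mathbb E[\sum_i\xi_{j,i}\mid\Pi]$. By (1), the silos' noises remain independent given $\Pi$. Each cross term therefore has expectation $\pm\mathbb E\langle\sum_i\xi_{j,i},\sum_i\xi_{j',i}\rangle=0$. By Cauchy–Schwarz within each silo, it suffices to prove, for a single $\xi=\xi_{j,i}$, that
$$\mathbb E\|\mathbb E[\xi\mid\Pi]\|^2\le32\min\{\varepsilon',\varepsilon'^2\}+44D\delta'.\tag{3}$$

Let $\Lambda(\pi,\xi)$ be the density of the joint law of $(\Pi,\xi)$ with respect to the product of its marginals. The expectations below use this product, so the conditional mean in (3) is $\mathbb E_\xi[\xi\Lambda]$. Let $\tilde\Lambda$ be $\Lambda$ clipped to $[e^{-\varepsilon'},e^{\varepsilon'}]$. Privacy gives $\mathbb E|\Lambda-\tilde\Lambda|\le2\delta'$. Also, both $\tilde\Lambda$ and $|\Lambda-\tilde\Lambda|$ are at most $\Lambda+1$.

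For a unit vector $u$, put $Z=\langle u,\xi\rangle$. If $\varepsilon'\le1$, then $\mathbb E_\xi[Z\tilde\Lambda]=\mathbb E_\xi[Z(\tilde\Lambda-1)]\le2\varepsilon'$. If $\varepsilon'>1$, then
$$\mathbb E_\xi[Z\tilde\Lambda]\le2\sqrt{2\varepsilon'}+e^{\varepsilon'}\,\mathbb E(Z-\sqrt{2\varepsilon'})_+\le4\sqrt{\varepsilon'}.$$
Hence $\|\mathbb E_\xi[\xi\tilde\Lambda]\|^2\le16\min\{\varepsilon',\varepsilon'^2\}$.

For the remainder, the bounds $x_+\le4e^{x/4-1}$ and $\mathbb Ee^{\|\xi\|^2/4}=2^{D/2}$ give $\mathbb E(\|\xi\|^2-4D)_+\le1.5e^{-D/2}$. By Cauchy–Schwarz,
$$\mathbb E_\pi\|\mathbb E_\xi[\xi(\Lambda-\tilde\Lambda)]\|^2\le2\,\mathbb E\big[\|\xi\|^2|\Lambda-\tilde\Lambda|\big]\le16D\delta'+6e^{-D/2}\le22D\delta'.$$
The two estimates prove (3). ∎

## D Proof of Theorem 3.3

If $N$ is odd, fill the last silo with records of zero loss and let the server simulate it. This scales $F$ by at least $2/3$. So we may assume that $N$ is even and $\gamma\le2$. Set $\ell=\ln(1/\delta)\ge4$ and
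$$k=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad T=\lceil80\gamma^{-2/3}\rceil,\quad g=\Big\lceil\frac\ell{4\varepsilon}\Big\rceil,\quad\lambda=\frac n{gT},\quad m=\lceil\lambda\rceil,\quad\zeta=\frac\lambda m.$$
Then $g\le\ell/(2\varepsilon)\le n/2$, $gm\le n$, $\zeta\le1$ and $d\le Nn^2$. Moreover,
$$\frac{4d}{\ell(\gamma T)^2}\le N\lambda^2\le\frac{16d}{\ell(\gamma T)^2}.\tag{4}$$

Since $\gamma T\le104$ and $d\ge C\ell$, we can make $N\lambda^2$ exceed any given constant by taking $C$ large. The same then holds for each of
$$\frac{Nn}{T}\ge N\lambda,\qquad Nm\zeta^2\ge\min\{N\lambda^2,N\lambda/2\},\qquad\frac k{\ln(Nn)}.\tag{5}$$

Let $K=10^8(Nn)^3$ and $J=\lceil e^{k/32}\rceil$. Fix a set $\mathcal C$ of $1+K(T-1)J\le e^{k/16}$ unit vectors in $\mathbb R^k$ with pairwise distances greater than $1$. Random normalized sign vectors give such a set, since each pair fails with probability at most $e^{-k/8}$. We call these vectors *cells*, and we fix a starting cell $c_1$.

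### D.1 The loss

A record is a *table* $(a,p)$. For each cell $c$, it has marks $a_{t,c}\in[-1,1]$ for $t\le T$. It also has forward and backward pointers $p^+_{t,c},p^-_{t,c}\in\mathbb R^k$ for $t<T$, of norm at most $48T$.

The parameter $\theta=(\tau,x_0,x_1)$ consists of a real *clock* and two *registers* in $\mathbb R^k$. Any remaining coordinate is unused. We write $x_t$ for $x_{t\bmod2}$.

Let $S(u)$ equal $0$ for $u\le0$, $3u^2-2u^3$ on $[0,1]$, and $1$ for $u\ge1$. Define
$$\phi(x)=1-S(4\|x\|-1),\qquad\psi(x)=\phi(2x),\qquad\varrho(u)=\int_0^u(1-S(u'-2))\,du',$$
$$\Gamma(x)=\varrho(\|x\|)\frac{x}{\|x\|},\qquad h(x)=\|x\|-\varrho(\|x\|).$$
Thus $\psi=1$ within radius $1/8$ and $\psi=0$ outside radius $1/4$. Also $\|\nabla\psi\|\ge1$ wherever $\psi\in[1/8,7/8]$. The map $\Gamma$ is bounded, and $\Gamma(x)=x$ and $h(x)=0$ for $\|x\|\le2$.

The following term centers a *source* register $x$ on a nearby cell and pulls a *target* register $y$ toward that cell's pointer:
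$$U(x,y;p)=\tfrac12\|\Gamma(y)\|^2+\sum_{c}\phi(x-c)\Big(\tfrac12\|x-c\|^2-\langle p_c,\Gamma(y)\rangle\Big).$$
The clock decides which pull is active. Let
$$I_0=(-\infty,4],\qquad I_t^+=[4t+1,4t+2],\qquad I_t^-=[4t+3,4t+4],$$
and $\omega_I(\tau)=1-S(\mathrm{dist}(\tau,I))$. Put
$$P=h(x_0)+h(x_1)+\omega_{I_0}\Big(\tfrac12\|\Gamma(x_1)\|^2-\langle c_1,\Gamma(x_1)\rangle\Big)+\sum_{t=1}^{T-1}\Big(\omega_{I_t^+}U(x_t,x_{t+1};p_t^+)+\omega_{I_t^-}U(x_{t+1},x_t;p_t^-)\Big).$$
Only boundedly many summands are nonzero near any point. So there is an absolute constant $C_1$ with $\|\nabla P\|\le C_1$ whenever all pointers have norm at most $32$.

Let $A=2C_1+2$ and $R(u)=2A\int_{-\infty}^uS$. Define nonnegative penalties
$$W_t(\tau)=\big[R(\tau-4t+3)+13At\,S(\tau-4t+1)\big]\big(1-S(\tau-4t-3)\big)\qquad(t<T),$$
$$W_T(\tau)=R(\tau-4T+3)+13AT\,S(\tau-4T+1)-R(\tau-4T).$$
Finally, set
$$G(\theta;a,p)=-A\tau+R(\tau-4T)+P+\sum_{t=1}^TW_t(\tau)\Big(1-\sum_ca_{t,c}\,\psi(x_t-c)\Big).$$

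The functions $W_t$ and $W_t'$, and the Lipschitz constant of $W_t'$, are all $O(T)$. Also $-A\tau+R(\tau-4T)\ge-A(4T+1)$. Hence, for every table, $\|\nabla G\|$, the Lipschitz constant of $\nabla G$, and $G(0)-\inf G$ are at most $C_2T$, for an absolute constant $C_2$.

The loss is $f=G/(C_2T)$. It is affine in the table, so $F$ is the loss of the average table.

Call a table *adapted* to cells $c_1,\dots,c_T$ if:

- $a_{t,c}=\mathbb 1\{c=c_t\}$;
- all pointers have norm at most $32$;
- $\|p^+_{t,c_t}-c_{t+1}\|\le1/16$ and $\|p^-_{t,c_{t+1}}-c_t\|\le1/16$ for all $t<T$.

**Lemma D.1.** For an adapted table, $\|\nabla G(\theta)\|\le1/16$ implies $\|x_T-c_T\|<1/4$.

*Proof.* Write $\psi_t=\psi(x_t-c_t)$. For $\tau\le4T$,
$$\partial_\tau G=-A+\sum_tW_t'(1-\psi_t)+\partial_\tau P.\tag{6}$$
On each of $I_0$ and $I_t^\pm$, exactly one pull is active and $\partial_\tau P=0$.

*Locking.* Let $\tau\in I_t^\pm$, with source $x$ and target $y$. Let $c$ and $c'$ be their respective cells among $c_t,c_{t+1}$. We claim that $\psi(x-c)>0$ implies $\psi(x-c)=\psi(y-c')=1$.

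Indeed, $\phi(\cdot-c)=1$ near $x$. Also $-\nabla\psi(x-c)$ is a nonnegative multiple of $x-c$. So $\nabla_xG$ equals $x-c$ times a factor of at least $1$, and $\|x-c\|\le1/16$.

Let $p$ be the pointer at $c$. If $\|y\|>2$, the radial derivative in $y$ is
$$1-\varrho'+\varrho'\big(\varrho-\langle p,y/\|y\|\rangle\big)\ge15/16,$$
which is impossible. So $\|y\|\le2$, and $\nabla_yG$ is $y-p$ plus a nonnegative multiple of $y-c'$. Hence $\|y-c'\|\le1/8$, which proves the claim.

We now rule out every $\tau\le4T$.

*Case $\tau\in I_0$.* The argument for the target, with $p=c_1$, gives $\psi_1=1$. Only $W_1$ can be nonzero, so $\partial_\tau G=-A$.

*Case $\tau\in I_t^+$.* Only $W_t$ and $W_{t+1}$ matter, with $W_t'=2A$ and $W_{t+1}'\ge0$. If $\psi_t>0$, locking gives $\partial_\tau G=-A$. Otherwise $\partial_\tau G\ge A$.

*Case $\tau\in I_t^-$.* Let $D=13A(t+1)S'(\tau-4t-3)\ge0$. Then $W_{t+1}'=2A+D$. Since $R(7)=13A$, we also have $W_t'\ge-D$. If $\psi_{t+1}>0$, locking gives $\partial_\tau G=-A$. Otherwise $\partial_\tau G\ge A$.

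*Case $\tau\in[4t,4t+1]\cup[4t+2,4t+3]$ with $1\le t<T$.* One or two penalties are active, on different registers. Each is at least $A$ and has derivative $2A$. No active $\psi$ lies in $[1/8,7/8]$, since that register would have gradient norm at least $A-C_1$. If all active $\psi$ exceed $7/8$, then (6) is at most $-A/2+C_1=-1$. Otherwise it is at least $3A/4-C_1>1$.

Therefore $\tau>4T$. There, $\psi_T=0$ would give $\partial_\tau G\ge A-C_1$. So $\psi_T>0$. ∎

### D.2 The random dataset

**Lines.** Take $|\mathcal C|$ lines. One is the *true line*. The others form $K$ *bundles*. For each $t<T$, each bundle contains $J$ lines whose link from level $t$ to level $t+1$ is *broken*. All other links are *intact*.

At each level $t\le T$, assign the lines to the cells by an independent uniform bijection. The only restriction is that the true line starts at $c_1$. Denote its cells by $c_1,\dots,c_T$. Split the silos into two equal teams.

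**Pointers.** A link from cell $c$ at level $t$ to cell $c'$ at level $t+1$ has two entries: $p^+_{t,c}$ with destination $c'$, and $p^-_{t,c'}$ with destination $c$. Independently for each entry, choose a mean for each team:

- For an intact link with destination $c''$, the means are $v+r$ and $v-r$, where $v=\zeta\sqrt k\,c''/16$ and $r\sim\mathcal N(0,\zeta^2I_k)$.
- For a broken link, the means are independent draws from $\mathcal N(0,\zeta^2I_k)$.

Each silo reserves $m$ disjoint blocks of $g$ records. For each entry and each block, it draws $u\sim\mathcal N(\text{team mean},I_k)$. Every record in the block stores $16Tu/\sqrt k$, clipped to norm $48T$. The remaining records have zero pointers.

**Marks.** A *pattern* assigns a sign to each of the $Nn$ records. Each line receives a pattern, which gives the marks of all its cells.

Let $Q_0$ be $+1$ on the first team and $-1$ on the second. Obtain $Q_1,\dots,Q_{Nn}$ by flipping each record once, alternating between the teams. Every $Q_i$ has average at most $2/(Nn)$ in absolute value. Let $Q_*$ be the all-plus pattern.

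The true line receives $Q_*$. Bundle $b$ draws a uniform type $\sigma_b\in[Nn]$ and a fair bit $\chi_b$, all independently. Its lines receive $Q_{\sigma_b-\chi_b}$.

We call this the *real experiment*. The protocol *succeeds* if $c_T$ is the cell nearest to register $x_T$ of its output.

**Lemma D.2.** With probability at least $0.95$ over the dataset, every output with $\|\nabla F\|\le1/(32C_2T)$ succeeds.

*Proof.* A vector drawn from $\mathcal N(0,\sigma^2I_k)$ has norm greater than $2\sigma\sqrt k$ with probability at most $e^{-k/2}$. Apply this, after centering, to every draw $u$ and to the average $\bar u$ of the $Nm$ draws for each entry. There are at most $2Te^{k/16}(Nn+1)$ such vectors. By (5), all the bounds hold with probability at least $0.95$.

On this event every $\|u\|<3\sqrt k$, so nothing is clipped. The average pointer is then $16\bar u/(\zeta\sqrt k)$. For an intact link the masks cancel, and the average pointer is within $32/(\zeta\sqrt{Nm})\le1/16$ of its destination. For a broken link, $\bar u$ has coordinate variance at most $\zeta^2$, so the average pointer has norm at most $32$.

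The average mark is $1$ on the true line and at most $2/(Nn)$ in absolute value elsewhere. Setting the latter marks to zero changes $\nabla G$ by $O(T/(Nn))$, which is at most $1/32$ by (5). The resulting table is adapted, so Lemma D.1 applies. ∎

### D.3 Decoys are invisible

In the *decoy experiment*, we also choose a uniformly random bundle and give it the pattern $Q_*$.

**Lemma D.3.** The success probabilities in the real and decoy experiments differ by at most $0.05$.

*Proof.* Fix the lines, all pointers and the types. Let $\mathsf P_b(Q)$ be the transcript law when bundle $b$ has pattern $Q$ and the other bundles' bits are random. Put
$$\Delta_{b,i}=\mathrm{TV}(\mathsf P_b(Q_{i-1}),\mathsf P_b(Q_i)),\qquad\Sigma_b=\sum_{i=1}^{Nn}\Delta_{b,i}.$$
These quantities do not depend on $\sigma_b$.

The bits $\chi=(\chi_b)_{b\in B_i}$, where $B_i=\{b:\sigma_b=i\}$, affect only one record. Let $p(\pi\mid\chi)$ be the transcript law given these bits, let $\bar p$ be its mean, and let $\tilde p=\min\{p,e\bar p\}$. By privacy, $\sum_\pi(p-\tilde p)\le\delta$. For $b\in B_i$, therefore,
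$$\Delta_{b,i}=\sum_\pi\big|\mathbb E_\chi[(-1)^{\chi_b}p(\pi\mid\chi)]\big|\le\delta+\sum_\pi\big|\mathbb E_\chi[(-1)^{\chi_b}\tilde p(\pi\mid\chi)]\big|.$$
The inequalities of Bessel and Cauchy–Schwarz give $\sum_{b\in B_i}\Delta_{b,i}\le\delta|B_i|+e\sqrt{|B_i|}$. Summing over $i$,
$$\sum_b\Delta_{b,\sigma_b}\le\delta K+e\sqrt{NnK}.$$
Now average over the types and a uniform $b$. Since $\sigma_b$ is uniform and $Nn\ge T\ge50$,
$$\mathbb E\Sigma_b\le Nn\big(\delta+e\sqrt{Nn/K}\big)\le3\cdot10^{-4}.$$

The real transcript law is within $\Sigma_b$ of $\mathsf P_b(Q_0)$, and so is $\mathsf P_b(Q_{Nn})$. Each random bit belongs to one team, so $\mathsf P_b(Q)$ has the form (2) in the two halves of $Q$. The pattern $Q_*$ combines the first half of $Q_0$ with the second half of $Q_{Nn}$. By Lemma C.1,
$$\mathrm{TV}(\mathsf P_b(Q_0),\mathsf P_b(Q_*))\le2\sqrt{\Sigma_b}.$$
The success probabilities thus differ by at most $\mathbb E[\Sigma_b+2\sqrt{\Sigma_b}]<0.05$. ∎

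### D.4 Every link must be paid for

*Proof of Theorem 3.3.* Suppose that on every dataset the protocol achieves $\|\nabla F\|\le1/(32C_2T)$ with probability at least $2/3$. By Lemmas D.2 and D.3, it succeeds in the decoy experiment with probability at least $1/2$.

Work in the decoy experiment. Let $\Omega$ consist of the bijections, the types, the chosen bundle and the team means of all entries off the true line. Let $r_t\in\mathbb R^{2k}$ contain the two masks of true link $t$, and put
$$\mathcal I_t=I(r_t;\Pi\mid\Omega,r_{-t}).$$
Given $(\Omega,r)$, the silos' datasets are independent.

*Lower bound on $\mathcal I_t$.* Modify the experiment by breaking link $t$ of the true line. The true line and $J$ lines of the chosen bundle now all have pattern $Q_*$, and link $t$ is their only broken link. Permuting their parts above level $t$ preserves both the law of the bijections and the conditional law of the dataset. Hence any protocol succeeds in the modified experiment with probability at most $1/(J+1)$.

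Success is determined by $(\Omega,\Pi)$. So the KL divergence from the law of $(\Omega,r_{-t},\Pi)$ in the decoy experiment to its law in the modified one is at least $\frac12\ln J-\ln2\ge k/64-1$. By Lemma C.2, applied given $(\Omega,r_{-t})$, it is at most $\mathcal I_t+k/128$. Therefore $\mathcal I_t\ge k/256$, and
$$\sum_{t<T}\mathcal I_t\ge\frac{(T-1)k}{256}\ge\frac{Td}{1536}.\tag{7}$$

*Upper bound on the sum.* Changing one block changes $g$ records. By group privacy, the transcripts are $(g\varepsilon,ge^{g\varepsilon}\delta)$-close, and hence $(\ell/2,\delta')$-close with $\delta'=g\sqrt\delta$.

The true masks have total dimension $D=2k(T-1)\ge\ell$, so $\delta'\ge e^{-D/2}$. Since $gT=n/\lambda\le n\sqrt N$,
$$D\delta'\le d\,gT\sqrt\delta\le Nn^2\cdot n\sqrt N\cdot(Nn)^{-3}\le1.$$
Lemma C.3, applied given $\Omega$, together with (4) yields
$$\sum_{t<T}\mathcal I_t\le N\lambda^2(8\ell+22)\le\frac{224\,d}{(\gamma T)^2}.\tag{8}$$

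Inequalities (7) and (8) give $\gamma^2T^3\le344064<80^3$, contradicting the choice of $T$. So on some dataset, with probability at least $1/3$, the gradient norm exceeds $1/(32C_2T)=\Omega(\gamma^{2/3})$. ∎

## E Proof of Theorem 4.1

**The instances.** First let $N$ be even, and split the silos into two equal teams. Set $\zeta=c_0\sqrt M/(\varepsilon n\sqrt N)\le1/4$ for a small absolute constant $c_0$. Given its team mean in $\mathbb R^M$, a silo generates each record as follows.

1. Draw independent fair bits $y$ and $s$, and draw $u\sim\mathcal N(\text{team mean},I_M)$.
2. With probability $1/2$, set every feature equal to $y$.
3. Otherwise, set $x_l=\mathbb 1\{u_l>0\}$ if $s=1$, and draw the features from $\mathrm{Bernoulli}(1/2+\zeta/5)$ if $s=0$.

Every coordinate classifier has accuracy $3/4$, and the constants have accuracy $1/2$.

Let $r\sim\mathcal N(0,\zeta^2I_M)$. In the *null* experiment the team means are $\pm r$. In the *planted* experiment they are $\zeta e_i\pm r$, for a uniform $i\in[M]$.

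**The planted coordinate cannot be found.** In the null experiment, put $\mathcal I_i=I(r_i;\Pi\mid r_{-i})$. Since $M\delta\le\varepsilon^2$, Lemma C.3 gives $\frac1M\sum_i\mathcal I_i\le38c_0^2$.

Fix $i$ and $r_{-i}$. Let $\mathsf P_{x,y}$ be the transcript law when the $i$th coordinates of the team means are $x$ and $-y$. Put $\bar{\mathsf P}=\mathbb E\,\mathsf P_{r_i,r_i}$ and $\Theta(x)=\mathrm{TV}(\mathsf P_{x,x},\bar{\mathsf P})$. By Lemma C.1, the planted law satisfies
$$\mathrm{TV}(\mathsf P_{r_i+\zeta,\,r_i-\zeta},\bar{\mathsf P})\le\Theta(r_i+\zeta)+2\sqrt{\Theta(r_i+\zeta)+\Theta(r_i-\zeta)}.$$

Averaging over $r$, Pinsker's inequality gives $\mathbb E\Theta(r_i)^2\le\mathcal I_i/2$. The likelihood ratio of $\mathcal N(\pm\zeta,\zeta^2)$ to $\mathcal N(0,\zeta^2)$ has second moment $e$, so $\mathbb E\Theta(r_i\pm\zeta)\le\sqrt{e\mathcal I_i/2}$. After also averaging over $i$, the displayed distance is at most $8c_0+8\sqrt{c_0}\le0.08$.

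Let $\hat w_i$ be the output's weight on coordinate $i$, and let $\hat w=\sum_l\hat w_l$. In the null experiment, $\mathbb E\hat w_i\le1/M$. So in the planted experiment, $\mathbb E\hat w_i\le0.09$. Conditioned on $|r_i|\le3\zeta$, an event of probability above $0.99$, we still have $\mathbb E\hat w_i\le0.1$.

**The output is unfair.** Consider the signed disparity, group $0$ minus group $1$. It equals $\zeta/10$ for each coordinate $l\ne i$, because the masks cancel. For coordinate $i$ it equals
$$\frac\zeta{10}-\frac14\,\mathbb P_{Z\sim\mathcal N(0,1)}(|Z-r_i|\le\zeta).$$
When $|r_i|\le3\zeta$, this lies in $[-\zeta/10,0)$, since the normal density lies in $[0.24,0.4]$ on $[-1,1]$. A mixture of two coordinates is then exactly fair, so the instance is benign.

The output has accuracy $1/2+\hat w/4$, so the hypothesis gives $\mathbb E\hat w\ge0.4$ on these instances. Its expected signed disparity is at least
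$$\frac\zeta{10}\,\mathbb E[\hat w-2\hat w_i]\ge\frac\zeta{50}.$$

If $N$ is odd, let the last silo use fair random features in step 3. This preserves the accuracies and the information bound, and it scales every disparity by $(N-1)/N\ge2/3$. ∎
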